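# THE BIT COST OF DEMOCRACY: QUANTIZED GAUSSIAN MEASUREMENTS COMPARED WITH ALL ERASURE-RESILIENT CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds are proved on the packet size of any code that degrades as gracefully as quantized compressive sensing. A unit-norm signal with an arbitrary known distribution is acquired by a Gaussian matrix and a scalar quantizer, which may saturate. Measurements are lost independently of the data, and the remainder are decoded optimally. Accuracy is scored, in bits, by a monotone function of the angular error determined by the quantizer.

Suppose another code is at least as accurate at every packet count in some range. If the code is layered, its packet size is at least the accuracy that the measurements gain over that range, up to an error independent of the source and the dimension. This constant is sharp. For arbitrary codes the same bound holds with a factor $1/e$.

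For power-law signals of length $N$, the cost is found exactly. A code that locates almost all of the $k$ largest coefficients, at every scale from $k=K^{o(1)}$ to $K=o(N)$, must pay a bit overhead of $(1-o(1))\ln K$ at some scale. Gaussian measurements with a saturating uniform quantizer attain this overhead with a polynomial-time decoder.

## 1 BACKGROUND

### 1.1 Field

This work concerns finite-range quantization in compressive sensing (CS), and the number of bits needed when any subset of the measurements must be useful by itself.

### 1.2 Brief Description of the Related Art

R. Baraniuk, J. Laska, P. Boufounos and M. Davenport (U.S. Patent 8,456,345; also "Democracy in action," *Appl. Comput. Harmon. Anal.*, 2011) showed that Gaussian measurements are *democratic*: every sufficiently large subset supports sparse recovery. They deduced that saturated measurements can be discarded, and that accuracy degrades gracefully under further losses. Their analysis counts measurements rather than bits.

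In bits, CS looks wasteful. E. Candès and J. Romberg, "Encoding the $\ell_p$ ball from limited measurements," *Proc. DCC*, 2006, came within a logarithmic factor of optimal compression. V. Goyal, A. Fletcher and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Processing Mag.*, 2008, found scalar-quantized CS markedly worse than direct coding. Those benchmarks, however, are not democratic. The question addressed here is how much of the excess would be paid by every democratic code.

#### 1.2.1 Codes for Packet Loss

The conventional design compresses the signal in successive layers and protects each layer with an erasure code. Its cost for given layers was determined by A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," and by R. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding" (*IEEE Trans. Inform. Theory*, 1996 and 1999).

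The closest general converse is that of C. Tian, S. Mohajer and S. Diggavi, "Approximating the Gaussian multiple description rate region under symmetric distortion constraints," arXiv:0810.3631. Extending a technique of L. Ozarow, they approximate the optimal rates for memoryless sources within an additive gap per source sample. For a signal of length $N$ this gap is of order $N$ bits per packet, whereas a CS packet has only a few bits. Lemma 1 below is their telescoping argument.

D. Valsesia, G. Coluccia and E. Magli, "Graded quantization for multiple description coding of compressive measurements," *IEEE Trans. Commun.*, 2015, build practical codes for packet loss from CS measurements.

#### 1.2.2 Information and Estimation Error

G. Reeves and H. Pfister, arXiv:1607.02524, relate the information in a new measurement to the current estimation error, for independent signal entries and Gaussian noise. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *PNAS*, 2019, treat general output channels, also for independent entries. Lemmas 3 and 4 give a nonasymptotic relation of this kind for every distribution on the sphere.

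Sharp errors for unquantized recovery over weak $\ell_p$ balls were found by D. Donoho, I. Johnstone, A. Maleki and A. Montanari, arXiv:1103.1943. Algorithm 2 is in the spirit of their thresholding analysis and of the successive decoder of A. Barron and A. Joseph for sparse superposition codes.

#### 1.2.3 Results Used Below

Besides basic entropy and concentration inequalities, the proofs use the following facts. Logarithms are binary unless written $\ln$.

- **Han's inequality.** The average of $H(Z_\Gamma\mid U)/m$ over all $m$-element sets $\Gamma$ is nonincreasing in $m$.
- **Donsker–Varadhan inequality.** For $f\ge0$, $\mathbb E_\nu\log f\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu f$.
- **Nelson's hypercontractivity.** If $g,g'$ are jointly Gaussian standard normals with correlation $\pm c$, $c\ge 0$, then $\mathbb P(g\in A,\,g'\in A')\le[\mathbb P(g\in A)\,\mathbb P(g'\in A')]^{1/(1+c)}$.
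- **Restricted isometry property (RIP).** If $m\ge Cs\ln(eN/s)$, a normalized $m\times N$ Gaussian matrix has the RIP of order $4s$ with constant $0.1$, except with probability $2e^{-cm}$ (Baraniuk, Davenport, DeVore and Wakin, *Constr. Approx.*, 2008).
- **CoSaMP.** Under this RIP, given measurements of an $s$-sparse $x$ with error $e$, $j$ iterations return an $s$-sparse $z$ with $\|z-x\|\le2^{-j}\|x\|+20\|e\|$ (Needell and Tropp, *Appl. Comput. Harmon. Anal.*, 2009).

## 2 SUMMARY

CS is compared with codes whose encoders may be nonlinear, computationally unbounded and tailored to the source. Such a code need only work on average over the set of packets received.

Theorem 1 applies to every unit-norm source and every scalar quantizer with interval cells, under the loss defined in Section 3.1. A layered code that matches the accuracy curve of optimally decoded CS must spend, in each packet, essentially the whole accuracy gained along the curve. No other code can reduce this by more than a factor $e$. For example, take a source with no dominant direction, and enough one-bit measurements to make the error vanish. A layered code that matches one-bit CS then needs $1-o(1)$ bits per packet, although the CS encoder knows nothing about the source.

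The proof uses CS measurements themselves as the auxiliary variables in a converse for the competing code. Its main step shows that whenever the next measurement is predictable, the signal can be estimated with exactly the corresponding accuracy.

Theorem 2 treats the power-law model used in the patent's experiments. When the task is to locate the largest coefficients, the least worst-scale overhead over all codes is asymptotically $\ln K$, for every decay rate. A greedy decoder with saturation rejection attains it.

## 3 DETAILED DESCRIPTION

### 3.1 Measurements and Loss

Let $X$ be a random unit vector in $\mathbb R^N$. The rows $\phi_i$ of $\Phi$ are independent $\mathcal N(0,I)$ vectors, independent of $X$ and known to the decoder. The quantizer $R$ has at most $Q=2^B$ cells, each an interval, with $B\ge1$. Write
$$q_i=R(\langle\phi_i,X\rangle),\qquad W_i=(\phi_i,q_i),\qquad W^n=(W_1,\dots,W_n).$$
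The main example is the uniform quantizer with saturation level $G$ and step $\Delta=2^{1-B}G$. Its two outer cells are unbounded.

The error of an estimate $u$ is $d(x,u)=\min_{t\in\mathbb R}\|x-tu\|^2\in[0,1]$. With $g,g'$ independent standard normals, it is scored by
$$\Psi(d)=H\big(R(\sqrt{1-d}\,g+\sqrt d\,g')\mid g\big).\tag{1}$$
This is the uncertainty about a fresh quantized measurement left by an estimate with error $d$. The function $\Psi$ is continuous, and is nondecreasing by data processing. Also $\Psi(0)=0$ and $\Psi(1)=H_R:=H(R(g))\le B$.

For the uniform quantizer, let $P$ be the probability that $g$ lies in a bounded cell. Then
$$\Psi(d)=\tfrac P2\log(1+d/\Delta^2)+O(1).\tag{2}$$
Indeed, given $g$, each bounded cell has probability at most $\Delta/\sqrt d$, and the cell index has variance $O(1+d/\Delta^2)$. Thus, up to scaling and a bounded term, $\Psi$ is the error in decibels above the quantizer's resolution.

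The accuracy curve of CS is
$$\Lambda_*(m)=\inf\ \mathbb E\,\Psi\big(d(X,\hat X(W^m))\big),$$
where the infimum is over all decoders, possibly randomized. It is nonincreasing in $m$. The same value is obtained from any $m$ measurements chosen independently of $(X,\Phi)$.

### 3.2 Recovery Via Posterior Sampling

Fix $\ell\ge2$ and put $\tau=(\ell Q)^{-4}$. For $\|v\|\le1$, define
$$w_v(q\mid a)=\mathbb P_g\Big(R\big(\langle a,v\rangle+\sqrt{1-\|v\|^2}\,g\big)=q\Big),\qquad \tilde w_v=\Big(1-\frac1\ell\Big)w_v+\frac1{\ell Q}.$$

**Algorithm 1** (input: $W^{n+\ell}$ and the law of $X$).

1. Set $k=\lfloor\sqrt\ell\rfloor$. For $j=1,\dots,k$, independently draw $X_j$ from the conditional law of $X$ given $(W^n,W_{n+j})$.
2. Form a $\tau$-net, of size at most $(3/\tau)^k$, of the unit ball of $\operatorname{span}(X_1,\dots,X_k)$.
3. Return the net point $v$ minimizing $\sum_{i=n+k+1}^{n+\ell}\log\big(1/\tilde w_v(q_i\mid\phi_i)\big)$.

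This decoder serves to bound $\Lambda_*$. It need not be efficient.

### 3.3 Recovery Via Greedy Thresholding with Saturation Rejection

Fix $0<p<2$ and put $\alpha=1/p-1/2$. A *power-law signal* is a unit vector whose sorted magnitudes $c_j$ are proportional to $j^{-1/p}$. Let $x_k$ be its best $k$-term approximation, $S_k$ the support of $x_k$, and $\sigma_k=\|x-x_k\|$. If $k\to\infty$ and $k=o(N)$, then
$$\sigma_k^2\sim\frac{kc_k^2}{2\alpha},\qquad \sigma_k\asymp k^{-\alpha}.\tag{3}$$

Put $L=\ln(N/k)$ and fix $\varepsilon>0$. Below, $\gamma$ and $\kappa_1$ are small constants depending on $p$ and $\varepsilon$. The map $\mathcal H_t$ sets to zero all entries of magnitude below $t$.

**Algorithm 2** (input: $\lceil(1+\varepsilon)kL/\alpha\rceil$ measurements).

1. Set aside $\lfloor\varepsilon kL/(2\alpha)\rfloor$ measurements. Let $A$ be the matrix of the other $m$ rows. In both groups, discard measurements that are missing or lie in an outer cell.
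2. Run CoSaMP on the first group with sparsity $s=\lceil\gamma k\rceil$, obtaining $z$.
3. Let $\kappa_{i+1}=\min\{1,(1+\varepsilon/4)^{p/2}\kappa_i\}$ and $k_i=\lceil\kappa_ik\rceil$. For $i=1,2,\dots$, through the first $i$ with $\kappa_i=1$, update
$$z\leftarrow\mathcal H_{c_{k_i}}\big(z+A^Tr/m\big).$$
Here $r$ equals $q-Az$ on retained rows and zero on discarded rows.

## 4 PROOF OF VALIDITY

### 4.1 Proof of the Comparison for an Arbitrary Source

**Definition 1.** A *code* consists of shared randomness $\Omega$ independent of $X$, finite-valued packets $Z_i=Z_i(X,\Omega)$ for $1\le i\le M$, and decoders $\hat X(\Gamma,Z_\Gamma,\Omega)$. Its packet size and accuracy curve are
$$b=\frac1M\sum_{i=1}^MH(Z_i\mid\Omega),\qquad \Lambda(m)=\mathbb E\,\Psi\big(d(X,\hat X(\Gamma_m,Z_{\Gamma_m},\Omega))\big),$$
where $\Gamma_m$ is an independent, uniformly random $m$-element set. The code is *layered* if all sets $\Gamma$ of the same size give the same reconstruction.

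Any successive-refinement code whose layers are protected by Reed–Solomon codes is layered. CS is a code with $\Omega=\Phi$ and $b\le B$.

In Sections 4.1 and 4.2, $C$ denotes an absolute constant. Put
$$\lambda_n=B+\log n,\qquad \eta(n)=\lambda_n^{3/2}\,n^{-1/5}.$$

**Theorem 1.** *Let $X$ have any distribution on the unit sphere of $\mathbb R^N$, and let $R$ have at most $2^B$ interval cells. Suppose a code satisfies $\Lambda(m)\le\Lambda_*(m)$ for all $m_0\le m\le M$, where $1\le m_0\le M$.*

*(a) If the code is layered, then*
$$b\ \ge\ \Lambda_*(m_0)-\Lambda_*(M)-C\eta(m_0).$$

*(b) For an arbitrary code,*
$$b\ \ge\ \frac{\Lambda_*(m_0)-\Lambda_*(M)}{e}-C\eta(m_0).$$

The error term depends on neither $N$, $M$ nor the source. It is small once $m_0$ exceeds a fixed polynomial in $B$. The proof rests on four lemmas.

**Lemma 1.** *Let $U_1,\dots,U_J$ be random variables such that the sets $\Gamma_m$ are independent of $(X,\Omega,U_1,\dots,U_J)$. If $1\le m_1\le\dots\le m_J\le M$, then*
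$$\sum_{j=1}^J\frac1{m_j}\,I\big(U_j;Z_{\Gamma_{m_j}}\mid U_{<j},\Omega,\Gamma_{m_j}\big)\le b.$$

**Proof.** Put $f_j(m)=H(Z_{\Gamma_m}\mid U_{\le j},\Omega,\Gamma_m)/m$. The $j$th term is $f_{j-1}(m_j)-f_j(m_j)$. Han's inequality gives $f_0(m_1)\le f_0(1)=b$, and $f_{j-1}(m_j)\le f_{j-1}(m_{j-1})$ for $j\ge2$. The sum telescopes. ∎

For a unit vector $x$ and $a\sim\mathcal N(0,I)$, define the prediction risk
$$\rho_x(v)=\mathbb E_a\log\frac1{\tilde w_v(R(\langle a,x\rangle)\mid a)}.$$

**Lemma 2.** *Let $\ell,\tau$ be as in Section 3.2 and let $\|v\|\le1$.*

*(i) $\rho_x(v)\ge\Psi(d(x,v))$.*

*(ii) If $v_0$ is the orthogonal projection of $x$ onto a subspace and $\|v-v_0\|\le\tau$, then $\rho_x(v)\le\Psi(\|x-v_0\|^2)+C/\ell$.*

*(iii) $\Psi(\tau)\le C/\ell$.*

**Proof.** The predictor $\tilde w_v$ depends on $a$ only through $\langle a,v\rangle$. Cross-entropy is at least conditional entropy, which gives (i).

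For jointly Gaussian standard normals $Y,Y'$,
$$\mathbb P(R(Y)\ne R(Y'))\le CQ\,\|Y-Y'\|_{L^2}.\tag{4}$$
To see this, assume the norm is at most 1. Then $(Y+Y')/2$ is independent of $Y-Y'$ and has bounded density. Each threshold therefore separates $Y$ from $Y'$ with probability at most $C\,\mathbb E|Y-Y'|$.

For (ii), $w_{v_0}$ is the true conditional law of $R(\langle a,x\rangle)$ given $\langle a,v_0\rangle$. Hence $\rho_x(v_0)\le\Psi(\|x-v_0\|^2)+2/\ell$. The Gaussian variables defining $w_v$ and $w_{v_0}$, with a common $g$, have squared $L^2$ distance at most $\tau^2+2\tau$. By (4),
$$\mathbb E_a\max_q|w_v(q\mid a)-w_{v_0}(q\mid a)|\le CQ\sqrt\tau.$$
Since $\tilde w\ge1/(\ell Q)$, the two risks differ by at most $C\ell Q^2\sqrt\tau=C/\ell$.

For (iii), $R(g)$ predicts the output in (1) with error probability at most $CQ\sqrt\tau=C/(\ell^2Q)$. Apply Fano's inequality. ∎

The next lemma shows that a good estimate makes fresh measurements predictable.

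**Lemma 3.** *Let $(X,V)$ be independent of $\Phi$, and let $\hat X$ be a function of $V$. Then*
$$H(q_n\mid\phi_n,W^{n-1},V)\le\frac1nH(q_1,\dots,q_n\mid\phi_1,\dots,\phi_n,V)\le\mathbb E\,\Psi(d(X,\hat X))+\frac{C\lambda_n}n.$$

**Proof.** By exchangeability, the terms in the chain rule for the middle entropy are nonincreasing. This gives the first inequality.

Take $\ell=n+1$. Let $v_0$ be the projection of $X$ onto the span of $\hat X$. Round its coordinate in that span toward zero to a multiple of $\tau$, obtaining $v$. Given $V$, the vector $v$ takes at most $3/\tau$ values, so revealing it costs at most $C\lambda_n$ bits. Once it is revealed, each $q_i$ has conditional entropy at most $\mathbb E\rho_X(v)$. Apply Lemma 2(ii). ∎

The main step is the reverse implication. Put
$$h_n=H(q_{n+1}\mid\phi_{n+1},W^n),$$
which is nonincreasing in $n$.

**Lemma 4.** *For all $n\ge0$ and $\ell\ge1$,*
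$$\Lambda_*(n+\ell)\le h_n+C\lambda_\ell^{3/2}\ell^{-1/4}.$$

**Proof.** Since $\Lambda_*\le B$, we may assume $\ell\ge4$. Run Algorithm 1. Let $E_j=\operatorname{span}(X_1,\dots,X_j)$ and $d_j=\operatorname{dist}(X,E_j)^2$, with $E_0=\{0\}$. Fix $j\le k$ and write $(\phi,q)=W_{n+j}$.

*Step 1: a posterior sample reveals little about its own measurement vector.* The triples $(W^n,W_{n+j},X_j)$ and $(W^n,W_{n+j},X)$ have the same law. In particular,
$$R(\langle\phi,X_j\rangle)=R(\langle\phi,X\rangle)\quad\text{almost surely.}\tag{5}$$
Put $\xi=(X,X_1,\dots,X_j)$. The vector $\phi$ is independent of $(X,W^n,X_{<j})$. Given $(X,W^n)$, the pair $(\phi,X_j)$ is independent of $X_{<j}$. Therefore
$$\begin{aligned}I(\phi;\xi)&\le I(\phi;X_j\mid X,W^n)\le I(\phi,X;X_j\mid W^n)\\&=I(W_{n+j};X_j\mid W^n)=I(W_{n+j};X\mid W^n)=h_n.\end{aligned}\tag{6}$$

*Step 2: the coincidence (5) requires information.* Let $v,v'$ be the projections of $X,X_j$ onto $E_{j-1}$. Let $c=c(j)$ be the absolute cosine between $X-v$ and $X_j-v'$, taken to be zero if either vanishes. Then
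$$d_j=d_{j-1}(1-c^2).\tag{7}$$
Set $s=(1-c)/(1+c)$. For fixed $\xi$, define
$$f(a)=\mathbf 1\{R(\langle a,X\rangle)=R(\langle a,X_j\rangle)\}\;w_v\big(R(\langle a,X\rangle)\mid a\big)^{-s}.$$
Let $a$ be an independent standard Gaussian vector, and condition on its projection onto $E_{j-1}$. The two quantizer outputs then have laws $w_v$ and $w_{v'}$, and their inputs have correlation $\pm c$. By hypercontractivity and Hölder's inequality, the conditional mean of $f$ is at most
$$\sum_{q:\,w_v(q)>0}w_v(q)^{\frac1{1+c}-s}\,w_{v'}(q)^{\frac1{1+c}}=\sum_{q:\,w_v(q)>0}w_v(q)^{\frac c{1+c}}\,w_{v'}(q)^{\frac1{1+c}}\le1.$$
Apply the Donsker–Varadhan inequality to the law of $\phi$ given $\xi$, and average over $\xi$. With $Y=\log(1/w_v(q\mid\phi))$, (5) and (6) give
$$\mathbb E[sY]\le h_n.\tag{8}$$

*Step 3: the cosines are usually small.* Since $\phi$ is independent of $(X,E_{j-1})$,
$$\mathbb E[Y\mid X,E_{j-1}]=\Psi(d_{j-1}),\qquad \mathbb P(Y>B+t)\le2^{-t}.$$
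Hence $\mathbb EY^2\le CB^2$. Using $1-s\le\min(1,2c)$ in (8), together with Cauchy–Schwarz, gives
$$\mathbb E\Psi(d_{j-1})\le h_n+\Psi(\tau)+CB\,\Big(\mathbb E\big[c(j)^2\,\mathbf 1\{d_{j-1}\ge\tau\}\big]\Big)^{1/2}.\tag{9}$$
By (7), $c(j)^2\le\ln(d_{j-1}/d_j)$. Use this bound when $d_j\ge\tau$, and use $c(j)^2\le1$ at the single index, if any, where $d_j$ first falls below $\tau$. Then
$$\sum_{j\le k}c(j)^2\,\mathbf 1\{d_{j-1}\ge\tau\}\le1+\ln(1/\tau)\le C\lambda_\ell.$$
Average (9) over $j\le k$. Monotonicity of $\Psi$ and Lemma 2(iii) yield
$$\mathbb E\Psi(d_k)\le h_n+C\lambda_\ell^{3/2}k^{-1/2}.\tag{10}$$

*Step 4: selecting a vector in $E_k$.* Given $(X,E_k)$, the last $\ell-k\ge\ell/2$ measurements are independent and identically distributed. Their losses lie in $[0,\lambda_\ell]$, and the logarithm of the size of the net is at most $Ck\lambda_\ell$. By Hoeffding's inequality, the expected maximal difference between empirical and true risk on the net is at most $C\lambda_\ell^{3/2}\sqrt{k/\ell}$. By Lemma 2(i) and (ii), the output $\hat v$ satisfies
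$$\mathbb E\Psi(d(X,\hat v))\le\mathbb E\rho_X(\hat v)\le\mathbb E\Psi(d_k)+C\lambda_\ell^{3/2}\sqrt{k/\ell}.$$
Combine this with (10) and $k=\lfloor\sqrt\ell\rfloor$. ∎

**Proof of Theorem 1.** Put $\delta_u=\Lambda_*(u-1)-\Lambda_*(u)\ge0$. Since $\lambda_n\le\lambda_{m_0}(1+\log(n/m_0))$ for $n\ge m_0$,
$$\sup_{n\ge m_0/e}\eta(n)+\sum_{n\ge m_0/e}\frac{\eta(n)}n\le C\eta(m_0).\tag{11}$$

*(a)* Let $\hat X_m$ be the common reconstruction from $m$ packets, and put $H_m=H(\hat X_{m_0},\dots,\hat X_m\mid\Omega)$. Define $\omega_m=1/(m+1)$ for $m<M$, and $\omega_M=1$. Lemma 1, applied to the variables $\hat X_m$, gives
$$b\ge\frac{H_{m_0}}{m_0}+\sum_{m=m_0+1}^M\frac{H_m-H_{m-1}}m=\sum_{m=m_0}^M\omega_m\frac{H_m}m.\tag{12}$$
Lemma 3 with $V=(\Omega,\hat X_m)$ gives
$$\sum_{i=0}^{m-1}h_i=H(q_1,\dots,q_m\mid\phi_1,\dots,\phi_m,\Omega)\le H_m+m\Lambda(m)+C\lambda_m.$$
Lemma 4 with $\ell=\lceil m^{4/5}\rceil$ gives
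$$\sum_{i=0}^{m-1}h_i\ge\sum_{i=0}^{m-1}\Lambda_*(i)-\ell B-Cm\,\eta(m).$$
Also $\sum_{i<m}(\Lambda_*(i)-\Lambda_*(m))=\sum_{u\le m}u\delta_u$. It follows that
$$\frac{H_m}m+\Lambda(m)-\Lambda_*(m)\ge\frac1m\sum_{u\le m}u\delta_u-C\eta(m).$$
Insert this in (12). Using (11) and $\sum_{m=u}^M\omega_m/m=1/u$, we obtain
$$b+\sum_{m=m_0}^M\omega_m\big(\Lambda(m)-\Lambda_*(m)\big)\ge\Lambda_*(m_0)-\Lambda_*(M)-C\eta(m_0).\tag{13}$$
This holds for every layered code. Under the hypothesis the sum on the left is nonpositive, which proves (a).

*(b)* Put $n'=n+\lceil n^{4/5}\rceil$ and $m(n)=\min\{M,\lceil en\rceil\}$. Consider the integers $n\ge m_0/e$ with $n'\le M$. For these, $m(n)$ is nondecreasing, lies in $[m_0,M]$, and is at least $n'$.

Take $\Phi$ independent of $X$ and of the code. Apply Lemma 1 with the variables $W_n$ and the set sizes $m(n)$. The earlier measurements form one initial variable, with set size 1, whose nonnegative term is dropped.

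With $\Gamma=\Gamma_{m(n)}$ and $V=(\Gamma,Z_\Gamma,\Omega)$, Lemmas 3 and 4 give
$$\begin{aligned}I(W_n;Z_\Gamma\mid W^{n-1},\Omega,\Gamma)&=h_{n-1}-H(q_n\mid\phi_n,W^{n-1},V)\\&\ge\Lambda_*(n')-\Lambda(m(n))-C\eta(n).\end{aligned}$$
By the hypothesis and (11),
$$b\ge\sum_n\frac1{m(n)}\sum_{n'<u\le m(n)}\delta_u-C\eta(m_0).$$
For $m_0<u\le M$, the term $\delta_u$ occurs for every integer $n$ with $u/e\le n\le u-u^{4/5}-1$. Its coefficient is therefore at least
$$\sum_{u/e\le n\le u-u^{4/5}-1}\frac1{en+1}\ge\frac1e-Cu^{-1/5}.$$
Since $\sum_u\delta_u\le B$, this proves (b). ∎

### 4.2 Sharpness and the Role of Saturation

**Corollary 1.** *Fix $R$. Consider a sequence of sources and integers $m_0\le M$ such that*
$$m_0\to\infty,\qquad 2^{Bm_0}\|\mathbb EXX^T\|_{\mathrm{op}}\to0,\qquad \Lambda_*(M)\to0.$$
*A code with $\Lambda\le\Lambda_*$ on $[m_0,M]$ has $b\ge H_R/e-o(1)$. If it is layered, then $b\ge H_R-o(1)$.*

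**Proof.** Given $\Phi$ and any decoder randomness, the direction $u$ estimated from $m_0$ measurements takes at most $2^{Bm_0}$ values. Hence $\mathbb E\langle X,u\rangle^2\le2^{Bm_0}\|\mathbb EXX^T\|_{\mathrm{op}}\to0$. Thus $\Lambda_*(m_0)\to H_R$, and Theorem 1 applies. ∎

For equiprobable cells, including the one-bit quantizer, $H_R=B$. A matching layered code then saves asymptotically nothing.

For a uniform quantizer with fixed $B\ge2$, $H_R$ exceeds 1 at every finite $G>0$ and tends to 1 as $G\to\infty$. Eliminating saturation thus wastes all but one bit. By (2), $H_R=(1-o(1))B$ when $B,G\to\infty$ with $\log G=o(B)$.

**The constant 1 in Theorem 1(a) cannot be increased.** Let $R=\operatorname{sign}$ and let $X$ be uniform on the standard basis. For small $\varepsilon>0$, take
$$m_0=\lfloor(1-\varepsilon)\log N\rfloor,\qquad M=\lceil(1+\varepsilon)\log N\rceil.$$
The sign patterns of the columns are independent and uniform, so $\Lambda_*(M)\le N2^{-M}\to0$. As in Corollary 1, $\Lambda_*(m_0)\to1$.

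The Gilbert–Varshamov bound supplies $N$ binary words of length $(1+O(\varepsilon\log(1/\varepsilon)))M$ and minimum distance greater than $2(M-m_0)$. Distribute their bits over $M$ packets, at most two per packet. Any $m_0$ packets determine $X$. This layered code has zero loss on $[m_0,M]$ and $b\le1+O(\varepsilon\log(1/\varepsilon))$.

Whether $1/e$ is the best constant in Theorem 1(b) is not settled here. Theorem 1 also compares whole curves, so a cheaper code may still be better at some packet counts. For layered codes, (13) quantifies what it must lose at the others.

### 4.3 Proof that the Exact Overhead for Power-Law Signals Is $\ln K$

Fix $0<p<2$. Let $X$ be a power-law signal with uniformly random positions and signs. Let $N\to\infty$ with
$$K_0\to\infty,\qquad \log K_0=o(\log K),\qquad K=o(N).$$

**Definition 2.** A sequence of codes has *overhead* at most $F$ if, for each $k\in[K_0,K]$, there is $m(k)\le M$ such that:

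- $m(k)\,b\le F\log\binom Nk$;
- from $m(k)$ uniformly chosen packets, a decoder produces a $k$-element set $\hat S_k$ with $\mathbb E|\hat S_k\setminus S_k|=o(k)$, uniformly in $k$.

Thus $F$ compares the bits received with the bits needed to list the $k$ positions.

**Theorem 2.** *(a) Every sequence of codes with overhead at most $F$ has $F\ge(1-o(1))\ln K$.*

*(b) Use the uniform quantizer with*
$$G\to\infty,\qquad \log G=o(\log K),\qquad B=\lceil\alpha\log K+2\log G\rceil.$$
*Fix $\varepsilon>0$. Take any $k\in[K_0,K]$, any fixed power-law signal $x$, and any fixed set of*
$$m(k)=\lceil(1+\varepsilon)\,k\ln(N/k)/\alpha\rceil$$
*Gaussian measurements. With probability tending to one, Algorithm 2 returns $\hat x$ with $\|\hat x-x_k\|=o(\sigma_k)$. The rates of convergence do not depend on $k$ or $x$. The conclusion persists if an adversary who knows $x$ and $\Phi$ deletes $o(m(k))$ of these measurements.*

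*Consequently, CS with $M\ge m(K)$ has overhead at most $(1+\varepsilon+o(1))\ln K$.*

**Proof of (a).** Replacing $m(k)$ by $\max_{K_0\le k'\le k}m(k')$, we may assume it is nondecreasing. This preserves the overhead, because $\binom Nk$ is increasing and extra packets can be ignored.

Fix $\theta>0$. Let $k_j=\lceil K_0(1+\theta)^j\rceil$ for $0\le j\le J$, where $J$ is maximal with $k_J\le K$. Then $J\sim\ln K/\ln(1+\theta)$. Uniformly in $j\ge1$,
$$H(S_{k_j}\mid S_{k_0},\dots,S_{k_{j-1}})=\log\binom{N-k_{j-1}}{k_j-k_{j-1}}\ge\Big(\frac\theta{1+\theta}-o(1)\Big)\log\binom N{k_j}.$$
Write $\mathbb E|\hat S_k\setminus S_k|=\delta k$, and let $h_2$ be the binary entropy function. Subadditivity and concavity give
$$H(S_k\mid\hat S_k)\le k\,h_2(\delta)+(N-k)\,h_2\Big(\frac{\delta k}{N-k}\Big)=o\Big(\log\binom Nk\Big).$$
Apply Lemma 1 with $U_j=S_{k_j}$ and set sizes $m(k_j)$. The last two displays show that $b>0$ and that
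$$b\ge J\Big(\frac\theta{1+\theta}-o(1)\Big)\frac bF.$$
Divide by $b$, let $N\to\infty$, and then let $\theta\to0$. ∎

**Proof of (b).** It suffices to treat an arbitrary sequence of choices of $k$ and $x$. Write $\sigma=\sigma_k$, and let $m\asymp kL$ be the number of rows of $A$. Constants may depend on $p$ and $\varepsilon$. All estimates below hold with probability tending to one.

By (3), $\Delta\le2K^{-\alpha}/G=o(\sigma)$. Each unquantized measurement is standard normal and $G-\Delta\to\infty$, so only $o(m)$ measurements are discarded in total.

*Initialization.* There are $e^{o(m)}$ possible sets of discarded rows. For small $\gamma$, a union bound shows that all the corresponding normalized submatrices of the first group have the RIP of order $4s$. The tail $x-x_s$ and the quantizer contribute a normalized measurement error of $O(\sigma_s+\Delta)=O(\sigma)$.

After $O(\log N)$ iterations, CoSaMP therefore gives $\|z-x\|\le C_1\sigma$, with $C_1\geq1$. Given the first group, the possible outputs form a family of $e^{o(m)}$ vectors independent of $A$.

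*One thresholding step.* Let $v$ range over a family of $e^{o(m)}$ vectors independent of $A$, with $\|v\|=O(\sigma)$. Let $k'=\lceil\kappa k\rceil$ for a constant $\kappa\in(0,1]$, and let $t=c_{k'}$, so that $t\asymp\sigma/\sqrt k$. Suppose that, for a constant $\delta>0$,
$$\|v\|\sqrt{2L/m}\le(1-\delta)\,t.\tag{14}$$
We claim that the update with threshold $t$ maps $z=x-v+\zeta$ to $x_{k'}+\zeta'$. Here $\zeta$ is any $O(k)$-sparse vector of norm $o(\sigma)$, possibly depending on $A$, and $\zeta'$ is again $O(k)$-sparse of norm $o(\sigma)$.

First consider $A^TAv$, assuming $v\ne0$ since otherwise this term vanishes. With $\bar v=v/\|v\|$, rotational invariance gives
$$A^TAv=\|A\bar v\|^2\,v+\|Av\|\,\big(g-\langle g,\bar v\rangle\bar v\big),$$
where $g$ is standard Gaussian in $\mathbb R^N$.

Let $T=S_{\lceil k\sqrt L\rceil}$. Define $g^\circ$ to be zero on $T$, and to equal $g$ clipped to $[-\sqrt{2L},\sqrt{2L}]$ off $T$. Then
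$$\mathbb E\|g-g^\circ\|^2\le|T|+O(Ne^{-L})=o(m).$$
Consider the four quantities $\|g-g^\circ\|$, $|\langle g,\bar v\rangle|$, $\big|\|A\bar v\|-\sqrt m\big|$, and the norm of the $o(m)$ largest entries of $A\bar v$. Each is a 1-Lipschitz function of a standard Gaussian vector and has mean $o(\sqrt m)$. By Gaussian concentration, all four are $o(\sqrt m)$ simultaneously over the family. Hence
$$\Big\|\frac{A^TAv}m-v-\frac{\|Av\|}m\,g^\circ\Big\|=o(\sigma).\tag{15}$$

Next, every $m\times k$ submatrix of $A$ has norm $O(\sqrt m)$, by the RIP applied to a bounded number of column blocks. Write $r=Av+e$. On retained rows, $e$ is the quantization error minus $A\zeta$. On discarded rows it is $-Av$. Thus $\|e\|=o(\sigma\sqrt m)$. The $k$ largest entries of $A^Te/m$ therefore have norm $o(\sigma)$, and each remaining entry is $o(t)$.

Together with (14) and (15), this gives
$$z+A^Tr/m=x+f+w,\qquad \|w\|=o(\sigma),$$
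where $|f_j|=o(t)$ uniformly on $T$, and $|f_j|\le(1-\delta+o(1))t$ off $T$.

Outside an exceptional set of $o(k)$ indices, $|w_j|=o(t)$ uniformly. Off $T$ we have $|x_j|=o(t)$, so no nonexceptional index there survives the threshold. On $T$, a nonexceptional index survives exactly when it belongs to $S_{k'}$, unless $|x_j|=(1+o(1))t$. By the power law there are only $o(k)$ such borderline indices, and we add them to the exceptional set.

The output now differs from $x_{k'}$ by $o(t)$ on each nonexceptional index of $S_{k'}$. It differs by at most $|w_j|+O(t)$ on each exceptional index, and agrees elsewhere. The difference is $O(k)$-sparse, with squared norm $o(kt^2)+O(\|w\|^2)=o(\sigma^2)$. This proves the claim.

*Iteration.* For the first step take $v=x-z$ and $\zeta=0$. Since $m\ge(1+\varepsilon/2)kL/\alpha$, (3) shows that (14) holds if $\kappa_1^{-1/p}\ge2C_1$.

At step $i+1$ take the deterministic vector $v=x-x_{k_i}$. Since $k_i\le k$, (3) gives
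$$\frac{2L\|v\|^2}m\le\frac{1+o(1)}{1+\varepsilon/2}\,c_{k_i}^2,\qquad c_{k_{i+1}}^2\ge\frac{1-o(1)}{1+\varepsilon/4}\,c_{k_i}^2.$$
So (14) holds again. The number of steps is bounded, and the last gives $\|\hat x-x_k\|=o(\sigma)$.

*Overhead.* Let $\hat S_k$ index the $k$ largest entries of $\hat x$. Pair each missed index of $S_k$ with a wrongly included one. Each pair contributes at least $c_k^2/2$ to $\|\hat x-x_k\|^2$, so (3) gives $\mathbb E|\hat S_k\setminus S_k|=o(k)$. Finally,
$$\frac{m(k)\,B}{\log\binom Nk}\sim\frac{(1+\varepsilon)\,k\ln(N/k)}{\alpha}\cdot\frac{\alpha\log K}{k\log(N/k)}=(1+\varepsilon)\ln K.\qquad∎$$

## WHAT IS ESTABLISHED

1. For every unit-norm source, under the loss (1) and data-independent erasures, a layered code matching optimally decoded Gaussian CS on $[m_0,M]$ needs $\Lambda_*(m_0)-\Lambda_*(M)-C\eta(m_0)$ bits per packet. The leading constant is sharp.

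2. In the setting of item 1, an arbitrary code needs at least $1/e$ of that leading term, up to the same error.

3. For locating the largest coefficients of power-law signals in the regime of Section 4.3, the least overhead over all codes is $(1+o(1))\ln K$. Gaussian CS with a saturating uniform quantizer comes within any factor $1+\varepsilon$ of it, with polynomial-time decoding.
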